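# Regularized Riesz Representers from Sparse Propensity Scores: How Large Must the Dictionary Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lasso and Dantzig learners of a Riesz representer (RR) need a dictionary in which the RR has coefficients of moderate $\ell_1$ norm. Standard models put sparsity elsewhere, in the index of a propensity score or density that the RR divides by. We determine how large a dictionary is needed to connect the two. For an index with $q$ bounded terms, $\ell_1$ norm at most $B$, and bounded range, we construct a dictionary of size $p$ with $\ln p=O(B^2\ln(1/\delta)\ln q)$. It approximates analytic functions of the index to accuracy $\delta$ with bounded $\ell_1$ norm. For the reciprocal function, small $\delta$, and large $q$, this order is necessary even if the norm may be any fixed power of $1/\delta$.

For the average treatment effect, with overlap, an analytic link, and index coefficients decaying like $j^{-\zeta}$ for $1/2<\zeta<1$, we find the exact worst case rate exponent of both learners under the best nonrandom dictionary of each size. Reaching the exponent of a plug-in learner takes $\ln p=n^{(1-\zeta)/\zeta+o(1)}$. When the index has $n^{a'}$ nonzero coefficients, every nonrandom dictionary with $\ln p\le n^a$, $a<a'<1$, leaves both learners inconsistent in the worst case.

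Keywords: Riesz representers, Lasso, Dantzig, propensity score, dictionary size, debiased machine learning.

## 1 Introduction

Many Riesz representers (RRs) are quotients. The RR of the average treatment effect (ATE) divides by the propensity score. Those of the average policy effect and of average consumer surplus divide by a density. Chernozhukov, Newey, and Singh (2018), henceforth CNS, showed that debiased machine learning (DML) does not have to carry out this division. Their Lasso and Dantzig learners fit the RR directly as a linear combination of a dictionary of $p$ functions, using only the functional of interest.

Their guarantees assume that the RR is close to a combination whose coefficients have moderate $\ell_1$ norm. A researcher is more likely to believe something about the denominator, for instance that the propensity score is a sparse logit. Since the CNS rates depend on $p$ only through $\ln p$, one might hope that a generous dictionary turns this belief into the required assumption. We ask how generous it has to be, allowing the dictionary to consist of any bounded functions.

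We first solve the approximation problem. Suppose the denominator depends on an index with $q$ bounded terms, coefficients of $\ell_1$ norm at most $B$, and bounded range. We construct a dictionary with $\ln p$ of order
$$B^2\ln(1/\delta)\ln q$$
in which analytic functions of the index have $\delta$-accurate approximations of bounded $\ell_1$ norm. One dictionary serves all links that are analytic and bounded on a given neighborhood of the range. For the reciprocal function, small $\delta$, and large $q$, we prove a lower bound that matches in all three factors.

We then find what this means for the ATE under overlap, for every increasing analytic link. Let the index coefficients decay like $j^{-\zeta}$ with $1/2<\zeta<1$, and let $q\ge n$ be polynomial in $n$. With the best nonrandom dictionary satisfying $\ln p\le n^a$, the worst case $L_2$ rate of the CNS learners has exponent exactly
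$$\frac{2\zeta-1}{4(1-\zeta)}\min\Big\{a,\frac{1-\zeta}{\zeta}\Big\}.$$
Thus no dictionary of polynomial size gives a polynomial rate. A convex plug-in learner that uses the link and only the $q$ original terms attains the minimax exponent. For exactly sparse indices with polynomially many terms, too small a dictionary makes the RR learners inconsistent in the worst case. DML can then be no more accurate, in rate, than the regression learner.

Two kinds of sparsity assumption appear in this literature. CNS and Bradic et al. (2019) place sparsity on the RR. Farrell (2015), Tan (2020), and Wang and Shah (2020) place it on the index of the propensity score. Recent work such as Gu et al. (2026) improves the way nuisance errors enter the error of the functional, taking approximation errors as given. We know of no earlier result on the dictionary size needed to pass from the second assumption to the first. Kolesár, Müller, and Roelsgaard (2023) show that sparsity is fragile under linear reparameterization, and D'Amour et al. (2021) study what overlap implies in high dimensions. Our transformation is nonlinear, and we optimize over the dictionary.

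The closest lower bounds come from learning theory. Barron (1993), Yehudai and Shamir (2019), and Kamath, Montasser, and Srebro (2020) show that fixed linear spaces or kernels approximate classes of ridge functions poorly. The last paper notes that $\ell_1$ regularization can be more powerful and leaves it outside its scope. Dimension bounds cannot give our results, because under overlap $q^{O(\ln(1/\delta))}$ monomials already span a good approximation, whatever $B$ is. Kůrková and Sanguineti (2017) bound the $\ell_1$ norm needed for random, unstructured targets. Kelner et al. (2023) ask for small dictionaries giving small $\ell_1$ norm to sparse linear functions of correlated covariates. We ask that question for nonlinear functions of an index.

Two upper bounds were available. Polynomial approximation of the link, the approach behind Shalev-Shwartz, Shamir, and Sridharan (2011), uses monomials but bounds the $\ell_1$ norm only by $\delta^{-C\ln(2B)}$. Maurey's sampling argument (Pisier, 1981) gives bounded norm but needs $\ln p$ of order $B^2\delta^{-2}\ln q$. Our construction keeps the norm bounded and replaces $\delta^{-2}$ by the optimal $\ln(1/\delta)$.

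We use several known devices. The construction combines Maurey sampling with unbiased estimation of polynomials (Halmos, 1946). It uses products of independent block means, as in the bias reduction of Koltchinskii and Li (2023). Lemma A2 is a form of the statistical query argument of Blum et al. (1994) and Szörényi (2009). Substituting functions of separate blocks of bits into an outer function is familiar from circuit lower bounds (Krause and Pudlák, 1997).

Section 2 describes the learners and the propensity score model. Section 3 gives the bounds on dictionary size. Section 4 derives convergence rates for general functionals. Section 5 gives exact exponents and the consequences for DML of the ATE.

## 2 Riesz Representers with Sparse Denominators

Let $W_1,\dots,W_n$ be i.i.d. copies of $W$, which contains an outcome $Y$ and regressors $X$. Let $\gamma_0(x)=E[Y|X=x]$ and $\theta_0=E[m(W,\gamma_0)]$, with $m$ affine in $\gamma$. The RR $\alpha_0$ satisfies
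$$E[m(W,\gamma)-m(W,0)]=E[\alpha_0(X)\gamma(X)]$$
for all square integrable $\gamma$. We write $\|\cdot\|$ for the $L_2$ norm, $E_n$ for the sample average, and $\|\cdot\|_n$ for the empirical norm. The distribution may change with $n$. Positive constants $c$ and $C$ may change from line to line, and all $O_p$ bounds are uniform over the stated classes.

For a dictionary $b=(b_1,\dots,b_p)'$ let $\hat M_j=E_n[m(W,b_j)-m(W,0)]$ and $\hat G=E_n[bb']$. The CNS learners are $\hat\alpha=b'\hat\rho$, where $\hat\rho$ is one of
$$\hat\rho_L\in\arg\min_\rho\{-2\hat M'\rho+\rho'\hat G\rho+2r|\rho|_1\},\qquad \hat\rho_D\in\arg\min\{|\rho|_1:|\hat M-\hat G\rho|_\infty\le r\}.\tag{2.1}$$
Ties are broken by a fixed rule, and $\hat\rho=0$ if there is no solution. With a fixed number of folds $I_\ell$ of about equal size, and learners trained outside each fold, the DML estimator is
$$\hat\theta=\frac1n\sum_\ell\sum_{i\in I_\ell}\{m(W_i,\hat\gamma_\ell)+\hat\alpha_\ell(X_i)[Y_i-\hat\gamma_\ell(X_i)]\}.\tag{2.2}$$

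**Assumption 1:** *The dictionary is nonrandom, $\sup_x|b_j(x)|\le1$ for each $j$, and $\varepsilon_n:=\sqrt{\ln(2p)/n}=o(r)$.*

The bound on $b_j$ is a normalization. The condition on $r$ is implied by the penalty conditions of CNS. The dictionary may depend on $n$.

Our main example is the ATE. Here $X=(D,Z)$ with $D$ binary, $m(w,\gamma)=\gamma(1,z)-\gamma(0,z)$, and
$$\alpha_0(x)=\frac{d}{\pi_0(z)}-\frac{1-d}{1-\pi_0(z)},\qquad \pi_0(z)=\Pr(D=1|Z=z).$$
The vector $Z\in[-1,1]^q$ lists the terms offered to a propensity score model. These may be dummies, interactions, or series terms in more basic variables.

**Assumption 2:** *$\pi_0(Z)=F(\beta'Z)$ and $|\beta'Z|\le1$ with probability one. The link $F$ is fixed and analytic on a neighborhood of $[-1,1]$, with $0<F<1$ and $F'>0$ on $[-1,1]$.*

The bound on the index is the overlap condition. Location and scale are absorbed in $F$, so logit, probit, and linear probability models are covered at any fixed degree of overlap. If the support of $Z$ contains all of $\{-1,1\}^q$, overlap forces $|\beta|_1\le1$. When the terms are functionally related, as interactions and series terms are, $|\beta|_1$ can be large even though the terms are uncorrelated.

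## 3 The Size of the Dictionary

For $R>1$ let $\mathcal H_R$ be the set of functions that are holomorphic and bounded by one on the ellipse
$$\{t\in\mathbb C:|t-1|+|t+1|<R+R^{-1}\}$$
and real at its real points. Any real function analytic near $[-1,1]$ is a multiple of a member of some $\mathcal H_R$. This includes $1/F$ and $1/(1-F)$.

**Theorem 1:** *For each $R>1$ there is $C$ such that for all $q\ge1$, $B\ge1$, and $0<\delta\le1/2$ there is a dictionary on $[-1,1]^q$ with $|b_j|\le1$ and*
$$\ln p\le CB^2\ln(1/\delta)\ln(2q+1)$$
*that has the following property. For every $\Lambda\in\mathcal H_R$ and $|\beta|_1\le B$ there is $\rho$ with $|\rho|_1\le C$ and*
$$|\Lambda(t)-b(z)'\rho|\le\delta+C|t-\beta'z|\quad\text{for all }z\in[-1,1]^q,\ t\in[-1,1].\tag{3.1}$$

Taking $t=\beta'z$ gives uniform accuracy $\delta$ wherever overlap holds. Other values of $t$ allow the true index to be only approximately linear, and the linear approximation need not satisfy overlap.

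The dictionary is explicit. Let $T_k$ be the Chebyshev polynomial of degree $k$. Let $\tilde T_k(\xi_1,\dots,\xi_k)$ be its polarization, the unique symmetric function that is affine in each argument and equals $T_k(t)$ at $(t,\dots,t)$. Besides the constant, the dictionary consists of the functions
$$\operatorname{clip}\left(\frac{\tilde T_k(\xi_1(z),\dots,\xi_k(z))}{2R^{2k/3}}\right),\qquad 1\le k\le K.\tag{3.2}$$
Here clip is projection on $[-1,1]$, and each $\xi_l$ is $B$ times an average of $n_k$ elements of $\{0,\pm z_1,\dots,\pm z_q\}$. We take $K$ of order $\ln(1/\delta)$ and $n_k$ of order $B^2K/k$. Every function then involves only $O(B^2K)$ terms, whatever its degree.

To state the converse, fix $c_0>1$ and let $\Lambda(t)=1/(c_0+t)$. This is the function that arises from a linear probability model or a linear model for a density. Call a dictionary on $[-1,1]^q$ with $|b_j|\le1$ *adequate* if
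$$\min_{|\rho|_1\le L}\|\Lambda(\beta'Z)-b(Z)'\rho\|\le\delta$$
for every $|\beta|_1\le B$ and every distribution of $Z$ with $|\beta'Z|\le1$. Let $p^*$ be the smallest size of an adequate dictionary.

**Theorem 2:** *For each $c_0>1$ and $A\ge1$ there are $c,C,\delta_0>0$ such that if $B\ge1$, $\delta\le\delta_0$, $q\ge[B^2\ln(1/\delta)]^2$, and $C\le L\le\delta^{-A}$, then*
$$cB^2\ln(1/\delta)\ln q\ \le\ \ln p^*\ \le\ CB^2\ln(1/\delta)\ln q.$$

Allowing the norm to grow like any fixed power of $1/\delta$ therefore changes only the constant. The index itself is represented exactly by $q$ functions as soon as $L\ge B$, so in that range the exponential size is entirely due to the division. Even for $B=1$, accuracy $\delta\to0$ needs more than polynomially many functions of $q$ terms.

## 4 Convergence Rates for Lasso and Dantzig

Theorem 1 supplies primitive conditions under which the RR has an approximation of bounded $\ell_1$ norm.

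**Assumption 3:** *i) $|m(w,\gamma)-m(w,0)|\le C\sup_x|\gamma(x)|$. ii) For a fixed integer $I$ and known functions $|v_i|\le1$,*
$$\alpha_0(x)=\sum_{i=1}^Iv_i(x)\prod_{k=1}^I\Lambda_{ik}(f_{ik}(x)),\qquad \Lambda_{ik}/C\in\mathcal H_R,\quad |f_{ik}(X)|\le1.$$
*iii) For a known map $z(x)\in[-1,1]^q$ and $B_n\ge1$, there are $|\beta_{ik}|_1\le B_n$ with $\|f_{ik}-\beta_{ik}'z\|\le\Delta_n$.*

The functions $\Lambda_{ik}$ need not be known. The assumption covers the three CNS examples that involve division.

- For the ATE, take $v_1=d$ and $v_2=d-1$, with $1/F$ and $1/(1-F)$ as the only nonconstant factors.
- For consumer surplus with bounded weights and income, the RR is a known function over the conditional price density. The assumption holds when that density is bounded, bounded away from zero, and approximately linear or log linear in $z(x)$.
- For the policy effect, suppose the density of $X$ is bounded, bounded away from zero, and linear in known bounded terms. Suppose the policy is a smooth injection of the support into itself, with Jacobian bounded away from zero. Then the RR is a known bounded function times a ratio of two affine indices.

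**Theorem 3:** *If Assumption 3 is satisfied then there is a dictionary, depending only on $n,B_n,R,z(\cdot)$ and the $v_i$, with $|b_j|\le1$ and*
$$\ln(2p)\le CB_n^2\ln(n)\ln(2q+1),$$
*such that for any $r$ with $\Delta_n^2+B_n\sqrt{\ln(n)\ln(2q+1)/n}=o(r)$, both learners in (2.1) satisfy*
$$\|\hat\alpha-\alpha_0\|^2=O_p(r),\qquad|\hat\rho|_1=O_p(1).$$

No eigenvalue condition is needed. The product rate condition that CNS use for root-n inference then holds whenever $nr\|\hat\gamma-\gamma_0\|^2\xrightarrow{p}0$. For example, if $B_n$ is bounded, $\Delta_n=0$, and $q$ is polynomial in $n$, a dictionary with $\ln p=O(\ln^2n)$ gives the rate $n^{-1/4}$ up to logarithms.

## 5 The Average Treatment Effect

Throughout this Section $n\le q\le n^C$ and $F$ is any link allowed by Assumption 2. The lower bounds allow the dictionary to be chosen with knowledge of $F$ and of the distribution of $Z$.

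We compare with a standard plug-in learner. Extend $F$ continuously by constants outside $[-1,1]$ and let $\Psi(t)=\int_0^tF$. Let $\tilde\beta$ minimize the convex function $E_n[\Psi(\beta'Z)-D\beta'Z]$ over $|\beta|_1\le B_n$. Let $\tilde\alpha$ be the RR formed from the propensity score $F(\tilde\beta'z)$.

### 5.1 Approximately Sparse Index

Fix $1/2<\zeta<1$. Let $\mathcal P_\zeta$ be the set of distributions that satisfy Assumption 2 and
$$\lambda_{\max}(E[ZZ'])\le1,\qquad|\beta|_{(j)}\le j^{-\zeta}\quad(j=1,\dots,q),$$
where $|\beta|_{(j)}$ is the $j$th largest absolute coefficient. This is the kind of decay in equation (3.1) of CNS, imposed on the index instead of the RR. Define
$$a^*=\frac{1-\zeta}{\zeta},\qquad d_\alpha(a)=\frac{2\zeta-1}{4(1-\zeta)}\min\{a,a^*\},\qquad d^*=d_\alpha(a^*)=\frac{2\zeta-1}{4\zeta}.$$

**Theorem 4:** *The following hold for all large $n$.*

*i) For each $a>0$ there are a dictionary and a penalty satisfying Assumption 1, with $\ln p\le n^a$, for which both learners have $\|\hat\alpha-\alpha_0\|=O_p(n^{-d_\alpha(a)}\ln^Cn)$ over $\mathcal P_\zeta$.*

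*ii) For each $0<a\le a^*$ and $\iota,A>0$ there is a distribution of $Z$ with $E[ZZ']$ equal to the identity and the following property. For every dictionary with $|b_j|\le1$ and $\ln p\le n^a$, some member of $\mathcal P_\zeta$ with that distribution of $Z$ has*
$$\min_{|\rho|_1\le n^A}\|\alpha_0-b'\rho\|\ge n^{-d_\alpha(a)-\iota}.$$

*iii) With $B_n=n^{a^*/2}$, the plug-in learner has $\|\tilde\alpha-\alpha_0\|=O_p(n^{-d^*}\ln^{1/4}n)$ over $\mathcal P_\zeta$. Every estimator of $\alpha_0$ has error at least $cn^{-d^*}$ with probability at least $1/8$ under some member of $\mathcal P_\zeta$.*

Under Assumption 1 both learners have $|\hat\rho|_1\le C\sqrt n$ with probability approaching one, by Lemma A3. Part ii) therefore applies to them for every permitted penalty. Together with iii), it shows that $d_\alpha(a)$ is the exact exponent for every $a>0$.

For instance, when $\zeta=3/4$ the minimax exponent is $1/6$, and the learners in (2.1) need $\ln p$ of about $n^{1/3}$ to reach it. The exponential requirement ends at $\zeta=1$. For $\zeta\ge1$ we have $|\beta|_1\le1+\ln q$, so Theorem 3 gives $n^{-1/4}$ up to logarithms with $\ln p=O(\ln^4n)$. We do not determine the best rate for $\zeta>1$.

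### 5.2 Exactly Sparse Index and Debiasing

A poorly learned RR matters for $\theta_0$ only if its error is correlated with the regression error. The next result shows that this can happen when $\hat\gamma$ is the ordinary Lasso regression of $Y$ on $b(X)$ with penalty $r$.

**Theorem 5:** *Fix $0<a<a'<1$ and $0\le d_\gamma<1/2$. There are $c>0$ and a sequence of distributions of $Z$, with $E[ZZ']$ equal to the identity, that have the following property. For every sequence of dictionaries and penalties satisfying Assumption 1 with $\ln p\le n^a$, there is a sequence of distributions of $W$ with these marginals such that, for large $n$, Assumption 2 holds, $\beta$ has at most $n^{a'}$ nonzero elements, $|\beta|_2\le1$, $Y-\gamma_0(X)$ is standard normal and independent of $X$, and:*

*i) both learners have $\|\hat\alpha-\alpha_0\|\ge c$ with probability approaching one;*

*ii) the Lasso regression satisfies $\|\hat\gamma-\gamma_0\|=O_p(n^{-d_\gamma})$, while with either RR learner*
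$$\liminf_{n\to\infty}\Pr(|\hat\theta-\theta_0|\ge cn^{-d_\gamma})\ge1/2;$$

*iii) with the same $\hat\gamma$ and with $B_n=n^{a'/2}$, using either the plug-in learner or a learner from Theorem 3 with penalty $n^{(a'-1)/2}\ln^2n$ gives*
$$\hat\theta-\theta_0=O_p(n^{-1/2}+n^{-d_\gamma-(1-a')/4}\ln n).$$

The dictionary in iii) has $\ln p=O(n^{a'}\ln^2n)$, so the threshold $a=a'$ is sharp. As an example let $a'=0.2$ and $d_\gamma=0.35$. Plug-in debiasing is then root-n consistent, while (2.1) with $\ln p\le n^{0.19}$ leaves an error of order at least $n^{-0.35}$. With $d_\gamma=0$ the estimator in ii) is inconsistent.

These results do not contradict CNS. They show that the CNS approximation condition does not follow from sparsity of the propensity score unless the dictionary is very large. The bounds are asymptotic and worst case, and $c$ can be very small. They do not apply to dictionaries built from the treatment data or to nonlinear parameterizations of the RR, as in Tan (2020) and Chernozhukov et al. (2021). They give a reason to use such learners.

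## 6 Appendix: Proofs of Results

**Proof of Theorem 1:** Let $R_1=R^{1/3}$, $\kappa=(R_1+R_1^{-1}-2)/4$, and $\mathcal I=[-1-\kappa,1+\kappa]$. Every complex number within $\kappa$ of $\mathcal I$ lies in the closed ellipse with parameter $R_1$, on which $|T_k|\le R_1^k$. Cauchy's inequalities give
$$|T_k^{(j)}(x)|/j!\le R_1^k\kappa^{-j},\qquad|\Lambda'(x)|\le1/\kappa\qquad(x\in\mathcal I).\tag{6.1}$$
By Bernstein's theorem (Trefethen, 2013, Theorem 8.1), $\Lambda=\sum_{k\ge0}a_kT_k$ on $[-1,1]$ with $|a_k|\le2R^{-k}$. The series converges locally uniformly inside the ellipse with parameter $R$, so the identity holds on $\mathcal I$.

Let $K=\lceil C_0\ln(1/\delta)\rceil$, with $C_0$ chosen below, and let
$$\nu_k=2\lceil K/k\rceil,\qquad n_k=\lceil8B^2\nu_k/\kappa^2\rceil.$$
Use the dictionary (3.2). Since $2K\le k\nu_k\le4K$, we have $kn_k\le32B^2K/\kappa^2+K$. The bound on $\ln p$ follows from $p\le1+\sum_{k\le K}(2q+1)^{kn_k}$.

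Fix $\beta$ and $k$. Draw the $kn_k$ elements that form $\xi_1,\dots,\xi_k$ independently, choosing $\operatorname{sign}(\beta_j)z_j$ with probability $|\beta_j|/B$ and $0$ with the remaining probability. In this proof $E$ refers to these draws, whose distribution does not depend on $z$.

Fix $z$ with $x=\beta'z\in\mathcal I$. The $\xi_l(z)$ are independent with mean $x$. Hence $E\tilde T_k(\xi)=T_k(x)$. Hoeffding's inequality gives $\Pr(|\xi_l-x|>t)\le2\exp(-n_kt^2/2B^2)$. Integrating, with $\nu=\nu_k$,
$$E|\xi_l-x|^\nu\le2(2B^2/n_k)^{\nu/2}(\nu/2)!\le(2\nu B^2/n_k)^{\nu/2}\le(\kappa/2)^\nu.$$
We also have
$$\tilde T_k(\xi)=\sum_{j=0}^k\frac{T_k^{(j)}(x)}{j!}\binom kj^{-1}\sum_{|S|=j}\prod_{l\in S}(\xi_l-x),$$
where $S\subseteq\{1,\dots,k\}$. Indeed, both sides are symmetric, affine in each argument, and equal on the diagonal. Minkowski's inequality, independence, and (6.1) then give
$$(E|\tilde T_k(\xi)|^\nu)^{1/\nu}\le R_1^k\sum_{j=0}^k2^{-j}\le2R_1^k.$$
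Let $V_k=\tilde T_k(\xi)/(2R_1^{2k})$. Since $|v-\operatorname{clip}(v)|\le|v|^\nu$,
$$E|V_k-\operatorname{clip}(V_k)|\le R_1^{-k\nu_k}\le R_1^{-2K}.\tag{6.2}$$

As a function of $z$, $E[\operatorname{clip}(V_k)]$ is a convex combination of dictionary elements. Define $\rho$ by
$$b(z)'\rho=a_0+\sum_{k=1}^K2a_kR_1^{2k}E[\operatorname{clip}(V_k)].$$
Then $|\rho|_1\le4\sum_{k\ge0}R_1^{-k}=:C_1$. For $x\in\mathcal I$, equation (6.2) gives
$$|\Lambda(x)-b(z)'\rho|\le C_1R_1^{-2K}+2\sum_{k>K}R_1^{-2k}\le2C_1R_1^{-2K}.$$
This is at most $\delta$ when $C_0$ is large enough, depending only on $R$. Then (3.1) follows from the bound on $\Lambda'$ in (6.1).

If $x\notin\mathcal I$ then $|t-x|>\kappa$, so the left side of (3.1) is at most $1+C_1\le(1+C_1)|t-x|/\kappa$. *Q.E.D.*

The lower bounds use two Lemmas. The first shows that a nonlinear function of a sum contains the product of the summands. The second shows that some such product is nearly orthogonal to the whole dictionary.

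**Lemma A1:** *Let $g_1,\dots,g_K$ be independent, symmetrically distributed, and bounded by one. If $h>0$ and $\Lambda$ has $K$ continuous derivatives on $[-h,h]$ then*
$$\Big|E\Big[\Lambda\Big(\frac hK\sum_lg_l\Big)\prod_lg_l\Big]\Big|\ge\Big(\frac hK\Big)^K\prod_lE[g_l^2]\ \min_{|t|\le h}|\Lambda^{(K)}(t)|.$$

Proof: We may assume that $\Lambda^{(K)}$ has no zero, and so has constant sign. Write $g_l=\sigma_l|g_l|$ with independent fair signs, and let $t_l=h|g_l|/K$. The fundamental theorem of calculus in each coordinate gives
$$E_\sigma\Big[\Lambda\Big(\sum_l\sigma_lt_l\Big)\prod_l\sigma_l\Big]=2^{-K}\int_{\prod_l[-t_l,t_l]}\Lambda^{(K)}\Big(\sum_ls_l\Big)ds.$$
The right side has constant sign and absolute value at least $\prod_lt_l\cdot\min|\Lambda^{(K)}|$. Multiply by $\prod_l|g_l|$ and take expectations. *Q.E.D.*

**Lemma A2:** *Let $b_1,\dots,b_p$ and a finite family $(H_\omega)_{\omega\in\Omega}$ lie in the unit ball of a Hilbert space. Suppose that for each $\omega$, at most a fraction $\phi$ of the $\omega'$ have $|\langle H_\omega,H_{\omega'}\rangle|>\tau$. If $p\phi<\tau$ then some $\omega$ has $\max_j|\langle b_j,H_\omega\rangle|\le\sqrt{2\tau}$.*

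Proof: Let $\Omega_j=\{\omega:|\langle b_j,H_\omega\rangle|>\sqrt{2\tau}\}$, and suppose it is a fraction $x>0$ of $\Omega$. Let $\bar H$ be the average over $\Omega_j$ of $\operatorname{sign}(\langle b_j,H_\omega\rangle)H_\omega$. Then
$$2\tau<\langle b_j,\bar H\rangle^2\le\|\bar H\|^2\le\tau+\phi/x.$$
Thus $x<\phi/\tau<1/p$, and the sets $\Omega_j$ cannot cover $\Omega$. *Q.E.D.*

**Proof of Theorem 2:** The upper bound is Theorem 1 applied to a multiple of $\Lambda$, with $t=\beta'z$. For the lower bound let $C_2=\ln[16e(c_0+1)^2]>4$ and
$$K=\Big\lfloor\frac{\ln(1/3\delta)}{C_2}\Big\rfloor,\quad N=\lfloor4B^2\rfloor,\quad J=\lfloor\sqrt q\rfloor,\quad u=e^{-4C_2(A+2)}.$$
For small $\delta_0$ we have $\ln(1/\delta)/(2C_2)\le K\le\ln(1/\delta)/4$. Hence $KNJ\le q$ and $u^{K/2}\le\delta^{A+2}$. Also $q\ge\ln^2(1/\delta_0)$, so $J$ can be made as large as we like relative to $u$.

Let $Q$ be the uniform distribution on $\{-1,1\}^q$. Label $KNJ$ of the coordinates as $z_{l,i,j}$. For $\omega\in\{1,\dots,J\}^{K\times N}$ define
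$$S_l=N^{-1/2}\sum_{i=1}^Nz_{l,i,\omega_{li}},\qquad g_l^\omega=\tfrac12S_l1(|S_l|\le2),\qquad H_\omega=\prod_{l=1}^Kg_l^\omega.$$
Let $\beta_\omega'z=(2K)^{-1}\sum_lS_l$, so that $|\beta_\omega|_1=\sqrt N/2\le B$. On $\mathcal T_\omega=\{\max_l|S_l|\le2\}$ we have $\beta_\omega'z=K^{-1}\sum_lg_l^\omega\in[-1,1]$, and $H_\omega$ vanishes off $\mathcal T_\omega$.

Since $E_Q[S_l^21(|S_l|>2)]\le E_Q[S_l^4]/4\le3/4$, we have $E_Q[(g_l^\omega)^2]\ge1/16$. Lemma A1 with $h=1$, and $K!\ge(K/e)^K$, give
$$|E_Q[1_{\mathcal T_\omega}\Lambda(\beta_\omega'Z)H_\omega]|\ge\frac{K!}{(16K)^K(c_0+1)^{K+1}}\ge e^{-C_2K}\ge3\delta.\tag{6.3}$$

Next we bound inner products. Each $g_l^\omega$ is an odd symmetric function of $N$ signs. Its expansion in products of those signs has no constant term and has a common coefficient $\mathsf c_j$ at each order $j$. If $\omega$ and $\omega'$ agree at $k_l$ positions in row $l$ then
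$$0\le E_Q[g_l^\omega g_l^{\omega'}]=\sum_{j\ge1}\binom{k_l}j\mathsf c_j^2\le\frac{k_l}N\sum_{j\ge1}\binom Nj\mathsf c_j^2\le\frac{k_l}N.$$
Independence across rows and the arithmetic-geometric mean inequality give
$$0\le E_Q[H_\omega H_{\omega'}]\le\Big(\frac{\sum_lk_l}{KN}\Big)^K.$$
For uniform $\omega'$, the sum $\sum_lk_l$ is binomial with $KN$ trials and success probability $1/J$. By Chernoff's bound it exceeds $uKN$ with probability at most $\phi=(e/(uJ))^{uKN}$.

Suppose $p<u^K/\phi$. Lemma A2 with $\tau=u^K$ gives $\omega$ with $\max_j|E_Q[b_jH_\omega]|\le\sqrt2\delta^{A+2}$. Let $Z$ have distribution $Q(\cdot|\mathcal T_\omega)$. For $|\rho|_1\le\delta^{-A}$, Cauchy-Schwarz and (6.3) give
$$\|\Lambda(\beta_\omega'Z)-b'\rho\|\ge|E_Q[1_{\mathcal T_\omega}\{\Lambda(\beta_\omega'Z)-b'\rho\}H_\omega]|\ge3\delta-\sqrt2\delta^2>\delta.$$
Such a dictionary is not adequate. Therefore, for small $\delta_0$,
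$$\ln p^*\ge K[uN\ln(uJ/e)-\ln(1/u)]\ge(u/4)KN\ln q.$$
The conclusion follows from $N\ge B^2$ and the lower bound on $K$. *Q.E.D.*

The second part of the next Lemma is a version of Corollary 2 of CNS. We include the proof because the first part comes from the same inequality.

**Lemma A3:** *Suppose Assumption 1 is satisfied, $|\alpha_0|\le C$, and $|m(W,b_j)-m(W,0)|\le C$. Then with probability approaching one both problems in (2.1) have solutions and $|\hat\rho|_1\le C^2/r$. If also there is $\rho^*$ with $|\rho^*|_1=O(1)$ and $\|\alpha_0-b'\rho^*\|^2=O(r)$, then $|\hat\rho|_1=O_p(1)$ and $\|\hat\alpha-\alpha_0\|^2=O_p(r)$.*

Proof: The vector $\hat U=\hat M-E_n[\alpha_0b]$ has mean zero. Hoeffding's inequality and a union bound give $|\hat U|_\infty+|\hat G-E\hat G|_\infty=O_p(\varepsilon_n)$. So $|\hat U|_\infty\le r/2$ with probability approaching one. The Lasso objective equals
$$\|b'\rho-\alpha_0\|_n^2-\|\alpha_0\|_n^2-2\hat U'\rho+2r|\rho|_1.$$
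On that event it is coercive, so a minimizer exists, and for every $\rho$,
$$\|b'\hat\rho_L-\alpha_0\|_n^2+r|\hat\rho_L|_1\le\|b'\rho-\alpha_0\|_n^2+3r|\rho|_1.\tag{6.4}$$
The first order conditions make $\hat\rho_L$ feasible for the Dantzig problem. Hence $|\hat\rho_D|_1\le|\hat\rho_L|_1$ and $\|b'(\hat\rho_D-\hat\rho_L)\|_n^2\le2r|\hat\rho_D-\hat\rho_L|_1$. Taking $\rho=0$ in (6.4) gives the first conclusion.

For $\rho=\rho^*$ the right side of (6.4) is $O_p(r)$ by Markov's inequality. For both learners it follows that $|\hat\rho|_1=O_p(1)$ and $\|b'(\hat\rho-\rho^*)\|_n^2=O_p(r)$. The squared population norm differs from the latter by at most $|\hat G-E\hat G|_\infty|\hat\rho-\rho^*|_1^2=O_p(\varepsilon_n)$. The triangle inequality finishes the proof. *Q.E.D.*

**Proof of Theorem 3:** Take the dictionary of Theorem 1 with $B=B_n$ and $\delta=1/n$, evaluated at $z(x)$. Form all products of $I$ of its elements with one of the $v_i$. This gives the stated size.

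By (3.1) with $t=f_{ik}(x)$, each $\Lambda_{ik}(f_{ik})$ is within $C(n^{-1}+\Delta_n)$ in $L_2$ of a combination with $\ell_1$ norm at most $C$. That combination is bounded by $C$. Replacing the factors one at a time gives $\rho^*$ with $|\rho^*|_1\le C$ and $\|\alpha_0-b'\rho^*\|\le C(n^{-1}+\Delta_n)$. The hypothesis on $r$ implies $\varepsilon_n=o(r)$, and Lemma A3 applies. *Q.E.D.*

The next Lemma is the usual slow rate for a convex Lipschitz loss.

**Lemma A4:** *If Assumption 2 is satisfied and $\|(\beta-\beta^*)'Z\|\le\Delta_n$ for some $|\beta^*|_1\le B_n$, then $\|\tilde\alpha-\alpha_0\|^2=O_p(\Delta_n^2+B_n\sqrt{\ln(2q)/n})$.*

Proof: Let $f=\beta'Z$, and let $C_F$ be the Lipschitz constant of the extended, nondecreasing $F$. The excess risk of an index $g$ is $E\int_f^g[F(t)-F(f)]dt$. It lies between $\|F(g)-F(f)\|^2/(2C_F)$ and $C_F\|g-f\|^2/2$.

The loss is 1-Lipschitz in the index and vanishes at zero. Composition with such maps at most doubles an absolute Rademacher average (Ledoux and Talagrand, 1991, Theorem 4.12). By symmetrization, the expected uniform deviation of the empirical risk over the ball is therefore at most $CB_n\sqrt{\ln(2q)/n}$. Comparing $\tilde\beta$ with $\beta^*$ gives the stated rate for $\|F(\tilde\beta'Z)-\pi_0\|^2$. It passes to $\tilde\alpha$ because $F$ is bounded away from zero and one. *Q.E.D.*

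The functions $1/F$ and $1/(1-F)$ cannot both be polynomials, because $(1/F-1)(1/(1-F)-1)=1$ and $F$ is not constant. In the lower bounds we suppose that $\Lambda=1/F$ is not a polynomial. The other case is identical after exchanging the treatment arms.

**Lemma A5:** *Fix $a,\iota,A>0$. There are an integer $K$ and $\lambda,c>0$ such that the following holds for all large $n$. Let $N\ge n^{a+\iota}$ and $1/\mu\ge1$ be powers of two with $KN/\mu\le q$. There is a distribution of $Z$, with $E[ZZ']$ equal to the identity, and an event $\mathcal E$ of probability $\mu$ determined by $Z$. For every dictionary with $|b_j|\le1$ and $\ln p\le n^a$, there are $\beta$ and a function $H(Z)\in\{-1,1\}$ such that:*

*i) $\beta$ has at most $KN/\mu$ nonzero elements, $|\beta|_2^2\le\mu/K$, and $|\beta'Z|\le1$;*

*ii) $|E[H\Lambda(\beta'Z)|\mathcal E]|\ge\lambda$ and $\max_j|E[Hb_j(1,Z)|\mathcal E]|\le n^{-A-1}$;*

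*iii) if $\pi_0=F(\beta'Z)$ then $\|\alpha_0-b'\rho\|\ge c\sqrt\mu$ for all $|\rho|_1\le n^A$.*

Proof: Since $\Lambda$ is analytic and not a polynomial, there is $K\ge8(A+2)/\iota$ with $\Lambda^{(K)}(0)\ne0$. Choose $0<h\le1$ so that $\Lambda^{(K)}$ has no zero on $[-h,h]$. Let $\lambda=(h/K)^K\min_{|t|\le h}|\Lambda^{(K)}(t)|$.

Take independent uniform variables $V\in\{-1,1\}^{\log_2(1/\mu)}$, $U_l\in\{-1,1\}^{\log_2N}$, and $\sigma_l\in\{-1,1\}$ for $l\le K$. Let $Z$ list the $KN/\mu$ products
$$\sigma_l\prod_{i\in S}U_{li}\prod_{i\in T}V_i$$
over all $l$ and all subsets $S,T$. Fill its remaining coordinates with independent fair signs. These terms are orthonormal, and $Z$ determines $V$, the $U_l$, and the $\sigma_l$. Let $\mathcal E$ be the event that every coordinate of $V$ equals one.

Let $\omega=(\omega_1,\dots,\omega_K)$ range over all $K$-tuples of functions from $\{-1,1\}^{\log_2N}$ to $\{-1,1\}$. Define
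$$g_l=\sigma_l\omega_l(U_l),\qquad H_\omega=\prod_lg_l,\qquad f_\omega=1_{\mathcal E}\frac hK\sum_lg_l.$$
Every function of $(U_l,V)$ is a linear combination of products of their coordinates. Thus $f_\omega=\beta_\omega'Z$, where $\beta_\omega$ uses only the listed products and $|\beta_\omega|_2^2=E[f_\omega^2]=\mu h^2/K$. This gives i). Given $\mathcal E$ the $g_l$ are independent fair signs, so Lemma A1 gives the first part of ii) for every $\omega$.

Next,
$$E[H_\omega H_{\omega'}|\mathcal E]=\prod_{l=1}^K\frac1N\sum_u\omega_l(u)\omega_l'(u).$$
For uniform $\omega'$, Hoeffding's inequality bounds every factor by $n^{-\iota/4}$ in absolute value, except with probability at most $\phi=2K\exp(-n^{a+\iota/2}/2)$. With $\tau=n^{-K\iota/4}$ we have $p\phi<\tau$ and $\sqrt{2\tau}\le n^{-A-1}$ for large $n$. Lemma A2, under the distribution conditional on $\mathcal E$, gives an $\omega$ that satisfies the rest of ii).

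Finally, Cauchy-Schwarz and ii) give
$$\|\alpha_0-b'\rho\|^2\ge\mu\,(\min F)\,E[\{\Lambda(\beta'Z)-b(1,Z)'\rho\}^2|\mathcal E]\ge\mu\,(\min F)(\lambda-n^{-1})^2.\quad Q.E.D.$$

**Proof of Theorem 4:** Let $\eta=(2\zeta-1)/[2(1-\zeta)]$ and $\bar a=\min\{a,a^*\}$. Then $d_\alpha(a)=\bar a\eta/2$ and $a^*=1/(1+2\eta)$.

For large $B_n$, keep the $s=\lfloor[(1-\zeta)B_n]^{1/(1-\zeta)}\rfloor$ largest coefficients of $\beta$. Their $\ell_1$ norm is at most $s^{1-\zeta}/(1-\zeta)\le B_n$. By the eigenvalue bound, the resulting error in the index satisfies
$$\Delta_n^2\le\sum_{j>s}j^{-2\zeta}\le CB_n^{-2\eta}.\tag{6.5}$$

For i), apply Theorem 3 with $B_n=n^{\bar a/2}/\ln^2n$, so that $\ln p\le n^a$ for large $n$. Since $\bar a\le a^*$ we have $n^{(\bar a-1)/2}\le n^{-\bar a\eta}$. By (6.5), the penalty $r=n^{-\bar a\eta}\ln^Cn$ is then permitted for large $C$.

For ii), apply Lemma A5 with a small $\iota'>0$ in place of $\iota$, and with
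$$n^{a+\iota'}\le N<2n^{a+\iota'},\qquad N^{-\eta}/2<\mu\le N^{-\eta}.$$
Because $a^*(1+\eta)=1/(2\zeta)<1$, we have $KN/\mu\le n\le q$ for small $\iota'$ and large $n$. For $j\le KN/\mu$,
$$j^\zeta|\beta|_{(j)}\le j^{\zeta-1/2}|\beta|_2\le K^{\zeta-1}N^{\zeta-1/2}\mu^{1-\zeta}\le1.$$
The remaining coefficients are zero, so the distribution belongs to $\mathcal P_\zeta$. The approximation error is at least $cn^{-(a+\iota')\eta/2}$. This exceeds $n^{-d_\alpha(a)-\iota}$ for large $n$ when $\iota'\eta/2<\iota$.

The upper bound in iii) follows from Lemma A4 and (6.5). For the lower bound we use Assouad's argument. Take the distribution of $Z$ constructed in Lemma A5 with $K=\mu=1$ and $n^{1/(2\zeta)}/2<N\le n^{1/(2\zeta)}$. Let $Y=0$ and
$$\beta_\omega'Z=h\sigma_1\omega(U_1),\qquad h=c_1\sqrt{N/n},$$
for a small $c_1\le1$. Then $j^\zeta|\beta|_{(j)}\le N^{\zeta-1/2}h\le1$, and $h$ is of order $n^{-d^*}$.

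Changing one value $\omega(u)$ changes the propensity score by at most $Ch$, on a cell of probability $1/N$. The Kullback-Leibler divergence between the two samples is at most $Cnh^2/N\le1/2$ for small $c_1$. By Pinsker's inequality their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any rule therefore misclassifies at least $N/4$ values on average. It misclassifies at least $N/8$ of them with probability at least $1/8$.

Since $F'>0$, the two possible RRs differ by at least $ch$ throughout a cell. Classify each cell by whichever of the two is closer in $L_2$ to a given estimator. Each misclassified cell contributes at least $c^2h^2/(4N)$ to its squared error. The conclusion follows for some $\omega$. *Q.E.D.*

**Proof of Theorem 5:** Apply Lemma A5 with $\mu=1$, $A=1$, $\iota=(a'-a)/2$, and $n^{a+\iota}\le N<2n^{a+\iota}$. Then $KN\le n^{a'}$ for large $n$. By Lemma A3, $|\hat\rho|_1\le C/r\le n$ with probability approaching one, so Lemma A5 iii) gives i).

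For ii), let
$$\gamma_0(d,z)=n^{-d_\gamma}d\,H(z)/\pi_0(z).$$
Then $|\gamma_0|\le Cn^{-d_\gamma}$ and $|\theta_0|\ge\lambda n^{-d_\gamma}$. Also
$$|E[\gamma_0b_j]|=n^{-d_\gamma}|E[Hb_j(1,Z)]|\le n^{-d_\gamma-2}.$$
By sub-Gaussian tail bounds, on each fold and on its complement the sample averages of $\gamma_0b_j$ are $O_p(n^{-d_\gamma}\varepsilon_n)$ uniformly in $j$. Those of $Yb_j$ are $O_p(\varepsilon_n)$.

With probability approaching one the latter averages are all smaller than $r$ in absolute value. Zero is then the unique Lasso regression solution on every training sample. Hence $\|\hat\gamma_\ell-\gamma_0\|=O_p(n^{-d_\gamma})$, and with probability approaching one $\hat\theta=\hat S_1+\hat S_2$, where
$$\hat S_1=\frac1n\sum_\ell\sum_{i\in I_\ell}\hat\alpha_\ell(X_i)\gamma_0(X_i),\qquad\hat S_2=\frac1n\sum_\ell\sum_{i\in I_\ell}\hat\alpha_\ell(X_i)[Y_i-\gamma_0(X_i)].$$
Hölder's inequality and $|\hat\rho_\ell|_1\le C/r$ give $\hat S_1=O_p(n^{-d_\gamma}\varepsilon_n/r)=o_p(n^{-d_\gamma})$.

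The RR learners depend only on $X_1,\dots,X_n$, so $\hat S_2$ is symmetrically distributed. With probability at least $1/2$ we therefore have $\hat S_2\theta_0\le0$. On that event $|\hat S_1+\hat S_2-\theta_0|\ge|\theta_0|-|\hat S_1|$. This proves ii) for any $c\le\lambda/2$.

For iii), Cauchy-Schwarz gives $|\beta|_1\le n^{a'/2}$. By Lemma A4 or Theorem 3, with $\Delta_n=0$, the RR learner has error $O_p(n^{-(1-a')/4}\ln n)=o_p(1)$. With probability approaching one the estimator is again a weighted average of the fold averages of $\hat\alpha_\ell(X_i)Y_i$, where $\hat\alpha_\ell$ now denotes this learner. Given its training sample, each fold average has variance $O_p(1/n)$ and bias $E[(\hat\alpha_\ell-\alpha_0)\gamma_0]$. The bias is at most $Cn^{-d_\gamma}\|\hat\alpha_\ell-\alpha_0\|$ in absolute value. Chebyshev's inequality gives iii). *Q.E.D.*

## 7 References

Barron, A.R. (1993): "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Transactions on Information Theory* 39, 930–945.

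Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994): "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis," *Symposium on Theory of Computing*.

Bradic, J., V. Chernozhukov, W.K. Newey, and Y. Zhu (2019): "Minimax Semiparametric Learning With Approximate Sparsity," arXiv:1912.12213.

Chernozhukov, V., W.K. Newey, V. Quintas-Martinez, and V. Syrgkanis (2021): "Automatic Debiased Machine Learning via Riesz Regression," arXiv:2104.14737.

Chernozhukov, V., W.K. Newey, and R. Singh (2018): "Learning $L_2$-Continuous Regression Functionals via Regularized Riesz Representers," arXiv:1809.05224, version of December 31, 2018. Revised as "Automatic Debiased Machine Learning of Causal and Structural Effects," *Econometrica* 90 (2022), 967–1027.

D'Amour, A., P. Ding, A. Feller, L. Lei, and J. Sekhon (2021): "Overlap in Observational Studies with High-Dimensional Covariates," *Journal of Econometrics* 221, 644–654.

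Farrell, M.H. (2015): "Robust Inference on Average Treatment Effects with Possibly More Covariates than Observations," *Journal of Econometrics* 189, 1–23.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation," arXiv:2606.06368.

Halmos, P.R. (1946): "The Theory of Unbiased Estimation," *Annals of Mathematical Statistics* 17, 34–43.

Kamath, P., O. Montasser, and N. Srebro (2020): "Approximate is Good Enough: Probabilistic Variants of Dimensional and Margin Complexity," arXiv:2003.04180.

Kelner, J.A., F. Koehler, R. Meka, and D. Rohatgi (2023): "Feature Adaptation for Sparse Linear Regression," arXiv:2305.16892.

Kolesár, M., U.K. Müller, and S.T. Roelsgaard (2023): "The Fragility of Sparsity," arXiv preprint.

Koltchinskii, V. and M. Li (2023): "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," arXiv preprint.

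Krause, M. and P. Pudlák (1997): "On the Computational Power of Depth-2 Circuits with Threshold and Modulo Gates," *Theoretical Computer Science* 174, 137–156.

Kůrková, V. and M. Sanguineti (2017): "Probabilistic Lower Bounds for Approximation by Shallow Perceptron Networks," *Neural Networks* 91, 34–41.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*, Berlin: Springer.

Pisier, G. (1981): "Remarques sur un Résultat Non Publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Shalev-Shwartz, S., O. Shamir, and K. Sridharan (2011): "Learning Kernel-Based Halfspaces with the 0-1 Loss," *SIAM Journal on Computing* 40, 1623–1646.

Szörényi, B. (2009): "Characterizing Statistical Query Learning: Simplified Notions and Proofs," *Algorithmic Learning Theory*.

Tan, Z. (2020): "Model-Assisted Inference for Treatment Effects Using Regularized Calibrated Estimation with High-Dimensional Data," *Annals of Statistics* 48, 811–837.

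Trefethen, L.N. (2013): *Approximation Theory and Approximation Practice*, Philadelphia: SIAM.

Wang, Y. and R.D. Shah (2020): "Debiased Inverse Propensity Score Weighting for Estimation of Average Treatment Effects with High-Dimensional Confounders," arXiv:2011.08661.

Yehudai, G. and O. Shamir (2019): "On the Power and Limitations of Random Features for Understanding Neural Networks," *Advances in Neural Information Processing Systems* 32.
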